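# Where the Anchor Belongs: Tight Competitive Ratios for Server- and Client-Side Proximal Terms in Federated Domain-Incremental Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A replay-free federated learner can be pulled toward its previous model at the server, after aggregation, or at the clients, during training. Xu and Li (2026) introduce these variants as `SPECIAL` and `SPECIAL-C` and find the first better in experiments. We determine how much the location can matter. We consider $K$ least-squares tasks in arbitrary order, with arbitrary labels and with feature covariances that agree within a factor $\kappa>1$. We ask for the smallest factor by which the final model can approach joint training, given a tolerance $\varepsilon$ on the initial distance. With a suitable schedule, the server anchor achieves the factor $1+4\kappa$ for all $K$ and $\varepsilon$, under partial participation. For the client anchor, the optimum over all schedules is $\Theta(\min\{K,\varepsilon^{-\xi}\})$, where $\xi=(\sqrt\kappa-1)^2/(4\sqrt\kappa)$. With parameters fixed across tasks, the optima are $\Theta(\min\{K,\log(1/\varepsilon)\})$ and $\Theta(\min\{K,\varepsilon^{-1-\xi}\})$, respectively.

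## 1. Introduction

In federated domain-incremental learning (FDIL), clients meet a sequence of domains and cannot return to old data. The goal is one model that does well on all of them. A cheap way to limit forgetting is to keep the previous task's model as an *anchor*.

Xu and Li (2026) argue that the anchor should act at the server. Their evidence is experimental, since their theorems concern only the server variant. Those theorems also do not show that the server variant approaches joint training: their bound on the squared joint gradient keeps a residual of at least $2KB^2$, where $B$ bounds the gradients. Both variants are motivated by the same quadratic penalty, so the observed gap might be a matter of tuning.

> *Can a well-tuned client anchor do what a server anchor does? If not, how large is the gap?*

It cannot, even for linear regression on similar domains. Table 1 gives the best competitive ratio against joint training, as defined in Section 2.1.

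| Anchor location | Parameters fixed across tasks | Best schedule |
|---|---|---|
| Server | $\min\{K,\ \log(1/\varepsilon)\}$ | $1$ |
| Client | $\min\{K,\ \varepsilon^{-1-\xi}\}$ | $\min\{K,\ \varepsilon^{-\xi}\}$ |

**Table 1.** Optimal ratios, up to factors depending only on $\kappa$. For example, $\kappa=9$ gives $\xi=1/3$.

There are two main contributions.

• **A constant-factor guarantee for the server anchor.** With one round per task, `SPECIAL` comes within a factor $1+4\kappa$ of joint training. This needs no common minimizer, gradient alignment, random task order or bound on the condition number.

• **A tight limit for the client anchor.** Our lower bound covers every schedule of anchor weights, step sizes, local steps and rounds. It is matched with the client anchor switched off. It also applies to the server anchor when local training is short.

## 2. Problem Formulation

### 2.1 Federated Domain-Incremental Learning

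Client $m\in[M]$ has loss $f_{i,m}:\mathbb R^d\to[0,\infty)$ on task $i\in[K]$. Write
$$f_i=\frac1M\sum_m f_{i,m},\qquad \bar f=\frac1K\sum_i f_i .$$
Training starts from $\theta_0$, and $\theta_i$ is the model after task $i$. Each round samples $N$ of the $M$ clients uniformly.

A method with a given parameter choice is **$(\varepsilon,\Gamma)$-competitive** if
$$\mathbb E\,\bar f(\theta_K)\le \Gamma\,\bar f(z)+\varepsilon\|\theta_0-z\|^2\tag{1}$$
in every dimension, for every instance satisfying Assumption 4.1, and for all $\theta_0,z$. Small $\varepsilon$ requires plasticity, and small $\Gamma$ requires stability. Taking $\theta_0=z$ to be a joint minimizer with positive loss shows that $\Gamma\ge1$.

### 2.2 Client- vs. Server-Side Proximal Terms

Each task has $T$ rounds. In each round, every sampled client takes $E$ exact gradient steps of size $\gamma$ from the current global model. The anchor weight is $\lambda\ge0$.

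- **Server anchor (`SPECIAL`).** If $\bar y$ is the mean of the returned models, the new global model is $\rho\bar y+(1-\rho)\theta_{i-1}$, where $\rho=1/(1+\lambda)$.
- **Client anchor (`SPECIAL-C`).** Each local step is $y\leftarrow\big(y-\gamma\nabla f_{i,m}(y)+2\lambda\theta_{i-1}\big)/(1+2\lambda)$. The new global model is $\bar y$.

A *schedule* specifies $(\lambda_i,\gamma_i,E_i,T_i)$ for each task. It may depend on $\kappa,K,\varepsilon$, but not on the data.

Xu and Li also allow a server rate $\gamma_G$, which replaces $\bar y$ by $\theta+\gamma_G(\bar y-\theta)$, where $\theta$ is the current global model. We take $\gamma_G=1$ unless stated otherwise, because for $T=1$ a smaller rate is itself a server anchor.

## 3. A Schedule for `SPECIAL`

Define the **effective step** $\eta_i$ so that task $i$ would move the model by $-\eta_i g$ if every gradient equalled $g$. For the server and client anchors, respectively,
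$$\eta=\gamma_G\gamma E\sum_{t=1}^T\rho^t,\qquad \eta=\gamma\sum_{t=1}^{ET}(1+2\lambda)^{-t}.$$

Our schedule strengthens the anchor and lengthens local training in the same proportion, so the effective step stays constant:
$$T_i=1,\qquad \lambda_i=i-1,\qquad E_i=\lceil i\eta\rceil,\qquad \gamma_i=\frac{i\eta}{E_i},\qquad \eta=\frac{\kappa}{K\varepsilon}.\tag{2}$$
No round uses more than $\lceil\kappa/\varepsilon\rceil$ local steps, and nothing is stored beyond the anchor.

## 4. Theoretical Analysis

We state the assumption and then treat each location. All proofs are in Appendices B and C.

### 4.1 Assumption

**Assumption 4.1 (Similar feature covariances).** Each $f_{i,m}$ is a nonnegative quadratic. For some $\kappa>1$ and some $H\succ0$,
$$H\preceq\nabla^2f_{i,m}\preceq\kappa H\preceq I .$$
Local step sizes lie in $(0,1]$.

The last matrix inequality normalizes the smoothness constant. The matrix $H$ is unknown and may be arbitrarily ill-conditioned. The Hessians need not commute, and the minimizers are unrestricted.

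Throughout, $0<\varepsilon\le1/2$ and $\|v\|_A^2=v^\top Av$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide factors depending only on $\kappa$. We set
$$\beta=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2,\qquad \alpha=1-\beta,\qquad \xi=\frac\beta\alpha,\qquad\text{so that}\quad \frac1\alpha=1+\xi .$$

### 4.2 Task-Uniform Guarantee for the Server Anchor

**Theorem 4.2 (Server anchor under partial participation).** Let $1\le N\le M$.

(a) With schedule (2), `SPECIAL` is $(\varepsilon,\,1+4\kappa)$-competitive.

(b) With fixed parameters $T=\gamma=1$, $E=\lceil2\kappa/\varepsilon\rceil$ and $\rho=\min\{1,\ln(2/\varepsilon)/K\}$, it is $(\varepsilon,\Gamma)$-competitive for $\Gamma=2+4\kappa\min\{K,\ln(2/\varepsilon)\}$.

**Implications.** Part (a) controls the joint loss of the deployed model, and its factor does not grow with the length of the stream. In comparison, fitting any single task can lose a factor of order $K$, because that task may be an outlier.

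### 4.3 Limits of the Client Anchor

Suppose all clients have the loss $\frac12\|\theta-c\|_A^2$ on task $i$. Both methods then act as
$$\theta_i=\theta_{i-1}-u_i(A)(\theta_{i-1}-c)$$
for a continuous *response* $u_i:[0,1]\to[0,1]$. Call a method with a given schedule **penalty-like** if
$$\frac{\eta_ix}{1+(1+\eta_i)x}\le u_i(x)\le\eta_ix\qquad\text{for all } i \text{ and all } x\in[0,1].\tag{3}$$
By Lemma B.2, this class includes:

- `SPECIAL-C` with any schedule;
- exact minimization of $f_{i,m}+\lambda_i\|\cdot-\theta_{i-1}\|^2$ at the clients, with $\lambda_i>0$ and $\eta_i=1/(2\lambda_i)$;
- `SPECIAL` with any $\gamma_G\in(0,1]$, provided $\gamma_iE_i\le1$ for all $i$.

Let $s_i=\sum_{j>i}\eta_j$ be the training time left after task $i$, and let $S=s_0$. Call task $i$ **regular** if $\eta_i\le(1+s_i)^{1-\beta/2}$.

**Lemma 4.3 (Amplification).** Suppose the method is penalty-like and every task is regular. There are a matrix $H$, admissible tasks $f_{i,m}(\theta)=\frac12\|\theta\|_{A_i}^2$, and a unit eigenvector $e$ of $H$ with eigenvalue $h_0\asymp(1+S)^{-1}$, such that $\theta_0=e$ gives
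$$\|\theta_K\|_H^2\gtrsim(1+S)^{-\alpha}.$$

**Implications.** The initial error is $\|\theta_0\|_H^2=h_0$. Training therefore multiplies it by a factor of order at least $(1+S)^\beta$, although all tasks share one minimizer.

**Theorem 4.4 (Lower bounds).** Suppose (1) holds.

(a) Every penalty-like method has $\Gamma\gtrsim\min\{K,\varepsilon^{-\xi}\}$.

(b) Every penalty-like method with fixed parameters has $\Gamma\gtrsim\min\{K,\varepsilon^{-1-\xi}\}$.

(c) `SPECIAL` with any fixed parameters has $\Gamma\gtrsim\min\{K,\log(1/\varepsilon)\}$.

**Theorem 4.5 (Matching upper bounds).** For all $1\le N\le M$, some schedule of `SPECIAL-C` achieves $\Gamma\lesssim\min\{K,\varepsilon^{-\xi}\}$, and some fixed parameters achieve $\Gamma\lesssim\min\{K,\varepsilon^{-1-\xi}\}$. Both choices have $\lambda=0$.

**Corollary 4.6.** All four entries of Table 1 are tight.

**Implications.** In the worst case, a client anchor improves by at most a constant factor on FedAvg with a well-chosen local budget. The server anchor does better, but only with long local training. The condition $\gamma E\le1/8$ in Xu and Li's convergence theorem makes `SPECIAL` penalty-like. The advantage of their design therefore lies outside the step-size range they analyze.

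**Remark 4.7 (Relation to prior analyses).** The optimal rates of Levinstein et al. (2025) for regularized continual regression assume random task order and joint realizability. The optimal anchor weight of Karpel et al. (2026) assumes i.i.d. features and teachers. We assume similar covariances instead, and allow adversarial order and labels. To our knowledge, these are the first tight bounds that separate the two anchor locations.

### 4.4 Intuitions and Proof Sketch

*1) Equal weights in all directions.* After long local training, the server anchor moves a fraction $\rho$ toward the new minimizer in every well-trained direction. It can therefore average the tasks evenly. Under a client anchor the fraction depends on curvature, so stiff directions remember only the latest tasks.

*2) Transfer between directions.* A decaying schedule can spread the memory of the stiff directions over many tasks. However, non-commuting Hessians can then move error from flat directions into stiff ones. Lemma 4.3 constructs this transfer. Lemma B.3 shows that its exponent is the worst possible.

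*3) A dichotomy.* If some task is irregular, we make the last such task an outlier and amplify its effect, which forces $\Gamma\gtrsim K$. Otherwise, amplification forces both $\varepsilon\gtrsim(1+S)^{-\alpha}$ and $\Gamma\gtrsim(1+S)^\beta$.

## 5. Conclusion and Limitations

The location of the anchor decides whether the ratio to joint training is constant or polynomial, and tuning cannot close the gap. Our results concern least squares, exact local gradients, step sizes at most the inverse smoothness, and data-independent schedules. The dimension of the hard instances may grow with $K$ and $1/\varepsilon$. We do not determine the optimal dependence of the constants on $\kappa$. These are worst-case results, and they do not establish the cause of the gap observed in neural networks.

## A. Related Work

**Continual learning.** Evron et al. (2022) show that arbitrary regression tasks in adversarial order can be forgotten catastrophically. For random orders, strong guarantees follow from last-iterate analyses of SGD (Attia et al., 2025; Levinstein et al., 2025; Schliserman and Koren, 2026). For i.i.d. least squares, step decay brings the last iterate within logarithmic factors of the minimax rate (Ge et al., 2019). Theorem 4.4(a) shows that scheduling leaves a polynomial gap in our setting.

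**Federated continual learning.** The algorithms and their empirical comparison are due to Xu and Li (2026). Their later method (Xu and Li, 2026b) uses replay. With one round, the server update is the interpolation step of Reptile (Nichol et al., 2018), and Marouf et al. (2024) use weight averaging for continual learning. Relative Hessian bounds like Assumption 4.1 are standard in distributed optimization (Hendrikx et al., 2020).

**Techniques.** The proof of Theorem 4.2 is an online-to-batch argument (Cesa-Bianchi et al., 2004). Viewing a whole task as one step on a surrogate quadratic follows Levinstein et al. (2025). Lemma B.3 combines a sector constraint, as in Lessard et al. (2016), with weights indexed by the remaining time, as in Zamani and Glineur (2023). Prescribing a trajectory and then fitting symmetric operators to it is the strategy of Fackler (2017). We do the fitting with the classical symmetric rank-one secant formula.

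## B. Lemmas

A nonnegative quadratic with Hessian $A\succ0$ has the form $\frac12\|\theta-c\|_A^2+f_*$ with $f_*\ge0$. Hence
$$\|\theta-z\|_A^2\le4f(\theta)+4f(z),\qquad f(\theta)\le2f(z)+\|\theta-z\|_A^2.\tag{4}$$

**Lemma B.1 (Local training).** Let $y$ result from $E$ gradient steps of size $\gamma\le1$ on a convex $1$-smooth $f$, started at $\theta$. For every $z$,
$$\|y-z\|^2+2\gamma Ef(y)\le\|\theta-z\|^2+2\gamma Ef(z).$$

*Proof.* For one step $x^+=x-\gamma\nabla f(x)$, smoothness and convexity give
$$f(x^+)\le f(x)-\tfrac\gamma2\|\nabla f(x)\|^2\le f(z)+\frac{\|x-z\|^2-\|x^+-z\|^2}{2\gamma}.$$
Sum over the steps and use that $f$ decreases along them. ∎

**Lemma B.2 (Responses).** The three families listed after (3) are penalty-like.

*Proof.* Consider `SPECIAL` with identical clients, in a direction of curvature $x$. Put $m=\gamma_G(1-(1-\gamma x)^E)\in[0,1]$. Then
$$\frac{\gamma_G\gamma Ex}{1+\gamma Ex}\le m\le\gamma_G\gamma Ex .$$
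The response after $t$ rounds satisfies
$$u^{0}=0,\qquad u^{t+1}=\rho\big(u^t+m(1-u^t)\big).$$
This sequence is nondecreasing and lies in $[0,1]$. Let $u=u^T$. Using $1-u\le1-u^t\le1$ and unrolling,
$$(1-u)\,m\sum_{t=1}^T\rho^t\le u\le m\sum_{t=1}^T\rho^t.$$
Hence $\eta x/(1+(\gamma E+\eta)x)\le u\le\eta x$, which gives (3) when $\gamma E\le1$.

With identical clients, `SPECIAL-C` coincides with `SPECIAL` run with one local step, $ET$ rounds and weight $2\lambda$. The exact proximal solve has $u=\eta x/(1+\eta x)$. ∎

**Lemma B.3 (Decay under changing Hessians).** Let $\gamma\le1$, and let $P$ be a product of $n$ matrices $I-\gamma A_j$ with $H\preceq A_j\preceq\kappa H$, or a convex combination of such products. Then
$$\|P\theta\|_H^2\lesssim(1+\gamma n)^{-\alpha}\|\theta\|^2.$$

*Proof.* By convexity it suffices to treat one product. Put
$$\delta=\frac{\kappa-1}{\kappa+1},\qquad k=\frac{2\sqrt\kappa}{\kappa+1},\qquad b=1+k,\qquad G=\frac{\gamma(\kappa+1)}2H .$$
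Then $\beta b=1-k$ and $\beta b^2=\delta^2$, and the eigenvalues of $G$ lie in $(0,\gamma)$. We can write $\gamma A_j=G+\delta G^{1/2}Z_jG^{1/2}$ with $\|Z_j\|\le1$. Each step therefore has the form
$$\theta^+=(I-G)\theta+G^{1/2}w,\qquad\|w\|^2\le\delta^2\|\theta\|_G^2.\tag{5}$$

For $j\ge1$ and $x\in(0,1)$, define
$$D_j=1-x+bxj,\qquad p_j(x)=\frac{b^2xj}{(1+kx)D_j},\qquad Q_j(\theta)=\theta^\top p_j(G)\theta .$$
Direct calculation gives
$$1-xp_j=\frac{(1-x)D_{j+1}}{(1+kx)D_j}>0,$$
and consequently
$$\delta^2x+\frac{(1-x)^2p_j}{1-xp_j}
=\frac{b^2x\,[\beta(1+kx)+(1-kx)j]}{D_{j+1}}
=p_{j+1}\,\frac{(1-k^2x^2)j+\beta(1+kx)^2}{j+1}.$$
The maximum of $(1-y^2)j+\beta(1+y)^2$ over $y\in\mathbb R$ is $j^2/(j-\beta)$. The last display is thus at most $r_jp_{j+1}$, where
$$r_j=\frac{j^2}{(j-\beta)(j+1)}=1-\frac\alpha j+O(j^{-2}).$$

In each eigendirection of $G$, Cauchy–Schwarz gives
$$p_j\big((1-x)\theta+\sqrt x\,w\big)^2\le\frac{(1-x)^2p_j}{1-xp_j}\,\theta^2+w^2.$$
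Summing over directions and using (5) yields $Q_j(\theta^+)\le r_jQ_{j+1}(\theta)$.

Take $j_0=\lceil1/\gamma\rceil$. If $x$ corresponds to the eigenvalue $h$ of $H$, then $h\le xj_0\le2$, so $p_{j_0}(x)\ge h/5$. Also $p_j\le2$ for all $j$. Therefore
$$\|P\theta\|_H^2\le10\prod_{j=j_0}^{j_0+n-1}r_j\cdot\|\theta\|^2\lesssim(1+\gamma n)^{-\alpha}\|\theta\|^2.\qquad∎$$

## C. Complete Proofs

### C.1 Proof of Theorem 4.2

In both parts, $T=1$ and $\rho_i\gamma_iE_i=\eta$ is constant. Let $y_{i,m}$ be the returned models, and let $\operatorname{avg}_m$ denote the mean over the clients sampled for task $i$. Lemma B.1 and convexity of the squared norm give
$$\|\theta_i-z\|^2+2\eta\operatorname{avg}_mf_{i,m}(y_{i,m})\le\|\theta_{i-1}-z\|^2+2\eta\operatorname{avg}_mf_{i,m}(z).$$
Summing over $i$ and taking expectations,
$$\mathbb E\sum_i\operatorname{avg}_mf_{i,m}(y_{i,m})\le K\bar f(z)+\frac{\|\theta_0-z\|^2}{2\eta}.\tag{6}$$

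Let $\theta_*$ minimize $\bar f$. Since $\nabla^2\bar f\preceq\kappa\nabla^2f_{i,m}$, inequality (4) gives, for all $y$,
$$\bar f(y)-\bar f(\theta_*)\le2\kappa\big(f_{i,m}(y)+f_{i,m}(\theta_*)\big).\tag{7}$$

The final model is the convex combination $\theta_K=w_0\theta_0+\sum_iw_i\operatorname{avg}_my_{i,m}$, where
$$w_0=\prod_j(1-\rho_j),\qquad w_i=\rho_i\prod_{j>i}(1-\rho_j).$$
Let $w=\max_{i\ge1}w_i$. Jensen's inequality, (7), (6) and $\bar f(\theta_*)\le\bar f(z)$ yield
$$\mathbb E\bar f(\theta_K)\le(1+4\kappa Kw)\bar f(z)+\frac{\kappa w}{\eta}\|\theta_0-z\|^2+w_0\bar f(\theta_0).\tag{8}$$

In (a), $w_0=0$ and $w=1/K$, which proves the claim. In (b), $w=\rho$, $w/\eta=1/E$ and $w_0\le\varepsilon/2$. The claim follows because $\bar f(\theta_0)\le2\bar f(z)+\|\theta_0-z\|^2$ by (4). ∎

### C.2 Proof of Lemma 4.3

Suppose first that $S$ is at most a constant depending on $\kappa$. Take $d=1$ and $A_i=H=h_0=1/(2\kappa(1+S))$. Then $\theta_K\ge1-h_0S\ge1/2$, which suffices. This also covers an empty task sequence.

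From now on, we first fix a large constant $a=a(\kappa)\ge1$ and then assume that $S$ is large in terms of $a$ and $\kappa$. Set
$$\zeta=\beta/2,\qquad\sigma_i=a+s_i,\qquad\tau_i=1+\eta_i,\qquad c_0=\frac{\kappa-1}{2\kappa(\kappa+1)}.$$
Regularity gives $\eta_i\le\sigma_i^{1-\zeta}$, $\tau_i\le2\sigma_i^{1-\zeta}$ and $\sigma_{i-1}\le2\sigma_i$.

The matrix $H$ will be diagonal with entries in $(0,c_0]$, so $\kappa H\preceq I$. Call an entry $h$ *active* for task $i$ if $h\sigma_i^{1-\zeta}\le c_0$. For an active entry,
$$h^+:=\frac{\kappa h}{1+\tau_i\kappa h}\ge\frac{\kappa+1}2h.$$

**Step 1: realizing a prescribed move.** Let the vectors $x,x'$ vanish on inactive coordinates, and put $g=(x-x')/\eta_i$. We claim that some admissible $A_i$ maps $x$ to $x'$ whenever
$$\sum_{h\text{ active}}R_i(h)>0,\qquad R_i(h):=\frac{(g_h-hx_h)(h^+x_h-g_h)}{h^+-h}.\tag{9}$$
The sum runs over coordinates, labelled by their entries $h$.

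On inactive coordinates take $A_i=H$. On the active block, let $H^+=\operatorname{diag}(h^+)$ and $v=g-Hx$. Condition (9) says that
$$v^\top(H^+-H)^{-1}v<\langle v,x\rangle.$$
Hence $B=H+vv^\top/\langle v,x\rangle$ satisfies $Bx=g$ and $H\preceq B\preceq H^+$.

Let $\psi=u_i/\eta_i$. The eigenvalues of $B$ are positive and at most $1/(1+\tau_i)\le\psi(1)$. By continuity, there is an $A_i$ with the same eigenvectors as $B$, with spectrum in $(0,1]$, and with $\psi(A_i)=B$. This task maps $x$ to $x-\eta_iBx=x'$.

By (3), $A_i\succeq B\succeq H$ and
$$(A_i^{-1}+\tau_iI)^{-1}\preceq B\preceq H^+=\big((\kappa H)^{-1}+\tau_iI\big)^{-1}.$$
Matrix inversion reverses the order, so $A_i\preceq\kappa H$. This proves the claim.

**Step 2: the trajectory.** Let $q=\sqrt\kappa$ and $\omega=(1+q)^2/2$, and let $\chi(y)$ be $2-2y$ clipped to $[0,1]$. Define
$$\varphi_h(s)=(1+\omega hs)\,e^{-qh(a+s)},\qquad 
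x_h(s)=\varphi_h(s)\,\chi\!\Big(\frac{h(a+s)^{1-\zeta}}{c_0}\Big)\,\chi\!\Big(\frac sS\Big).$$
For $h\ge1/S$, we ask task $i$ to move coordinate $h$ from $x_h(s_{i-1})$ to $x_h(s_i)$. Both values vanish when $h$ is inactive, and we then set $R_i(h)=0$. Thus $R_i$ is continuous on $[1/S,\infty)$ and vanishes for $h>c_0$.

We will show that, for every $i$,
$$\int_{1/S}^{c_0}R_i\,d\mu\ge-O(S^{-\beta}),\qquad d\mu=(h^{\beta-2}-h^{\beta'-2})\,dh,\qquad\beta'=\beta+\zeta/2.\tag{10}$$
The density of $\mu$ is positive on $(0,c_0]$. All constants in the proof of (10) are independent of $a$.

Fix $i$. Write $s=s_i$, $\sigma=\sigma_i$ and $W=(1+h\sigma)e^{-qh\sigma}$. On $[s_i,s_{i-1}]$,
$$|\varphi_h|\lesssim W,\qquad|\varphi_h'|\lesssim hW,\qquad|\varphi_h''|\lesssim h^2W.$$
For $h\ge1/S$, both cutoffs are $O(h)$-Lipschitz in time. Hence $|x_h|\lesssim W$ and $|g_h|\lesssim hW$, and so
$$|R_i(h)|\lesssim hW^2.\tag{11}$$
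If $s_{i-1}>S/2$, then $\sigma\ge S/4$, and integrating (11) proves (10).

**Step 3: the remaining tasks.** Suppose $s_{i-1}\le S/2$. With $X=2\omega hs/(q-1)$, differentiation at time $s$ gives
$$\varphi_h'-h\varphi_h=\tfrac{\kappa-1}2\,h(1-X)e^{-qh\sigma},\qquad
\kappa h\varphi_h-\varphi_h'=\tfrac{\kappa-1}2\,h(1+qX)e^{-qh\sigma}.$$
Dividing their product by $(\kappa-1)h$ defines
$$R^\circ(h)=\tfrac{\kappa-1}4\,h(1-X)(1+qX)e^{-2qh\sigma},\qquad |R^\circ(h)|\lesssim hW^2.$$
For all $h\ge1/S$,
$$|R_i(h)-R^\circ(h)|\lesssim h^2\sigma^{1-\zeta}W^2.\tag{12}$$
If $h\sigma^{1-\zeta}\ge c_0/4$, this follows from (11). Otherwise both cutoffs equal $1$ throughout the task, and (12) follows from
$$x_h(s_{i-1})=\varphi_h(s)+O(h\eta_iW),\quad g_h=\varphi_h'(s)+O(h^2\eta_iW),\quad h^+=\kappa h\big(1+O(h\sigma^{1-\zeta})\big).$$

The error in (12) integrates against $|\mu|$ to $O(\sigma^{-\beta-\zeta})$. Also $\int_0^{1/S}|R^\circ|\,d\mu\lesssim S^{-\beta}$. Therefore
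$$\int_{1/S}^{c_0}R_i\,d\mu\ge\int_0^\infty R^\circ\,d\mu-O(\sigma^{-\beta-\zeta})-O(S^{-\beta}).\tag{13}$$

Put $t=s/\sigma\in[0,1]$. For $\nu>0$, substitute $Y=2qh\sigma$, so that $X=tY(q-1)/(2q\beta)$. The Gamma distribution of shape $\nu$ has first two moments $\nu$ and $\nu(\nu+1)$. Since $(q-1)^2/(4q)=\beta/\alpha$, we obtain
$$\int_0^\infty R^\circ(h)h^{\nu-2}dh=c_\nu\sigma^{-\nu}\Pi_\nu(t),\qquad
\Pi_\nu(t)=1+\frac{2\nu t}\alpha-\frac{\nu(\nu+1)t^2}{\alpha\beta},$$
where $c_\nu>0$ depends only on $\nu$ and $\kappa$.

The exponent $\beta$ is chosen so that $\Pi_\beta(1)=0$. Concavity in $t$ then gives $\Pi_\beta(t)\ge1-t$. Concavity in $\nu$, together with $\Pi_0(1)=1$, gives $\Pi_{\beta'}(1)<0$. Since $\Pi_{\beta'}$ is Lipschitz on $[0,1]$, there are positive constants $c,C$ with
$$\int_0^\infty R^\circ d\mu\ge\sigma^{-\beta}\Big[(c_\beta-C\sigma^{-\zeta/2})(1-t)+c\,\sigma^{-\zeta/2}\Big].$$
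For $\sigma\ge a$ and $a$ large, this is at least $c\,\sigma^{-\beta-\zeta/2}$ and dominates the first error in (13). This proves (10).

**Step 4: a finite instance.** For large $S$,
$$\int_{1/S}^{c_0}h\,x_h(0)^2\,d\mu\gtrsim1,$$
because the integrand is nonnegative, independent of $S$, and positive for small $h$.

Replace $\mu$ on $[1/S,c_0]$ by a Riemann sum with positive weights $\mu_h$. Choose it fine enough to preserve this bound and the $K$ bounds (10), up to constant factors. Give each node $h$ one coordinate, with trajectory $\sqrt{\mu_h}\,x_h(s_i)$. These coordinates all start at zero, since $\chi(1)=0$.

Add one more coordinate $y$, with entry $h_0=1/S$ and initial value $\sqrt{C'S^\alpha}$. For large $S$ it is active for every task, and $\kappa\eta_i/S\le1/2$. Prescribe $g=(h_0+h_0^+)y/2$ on this coordinate. Task $i$ multiplies $y$ by at least $1-\kappa\eta_i/S$, so $y$ stays above $e^{-2\kappa}$ times its initial value. Its contribution to (9) is
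$$\tfrac14(h_0^+-h_0)y^2\gtrsim C'S^{-\beta}.$$

For a large constant $C'$, this outweighs the deficit in (10). Step 1 therefore realizes the whole trajectory. The initial point lies along the added coordinate, $\|\theta_0\|^2=C'S^\alpha$, and $\|\theta_K\|_H^2\gtrsim1$. Rescaling $\theta_0$ to unit length completes the proof. ∎

### C.3 Proof of Theorem 4.4

All instances below have identical clients, so sampling has no effect. Taking $z=0$ in (1) and using (4) and $\Gamma\ge1$,
$$\|\theta_K\|_H^2\le8\Gamma\bar f(0)+4\varepsilon\|\theta_0\|^2.\tag{14}$$
If every task is regular, Lemma 4.3 and (14) give
$$1+S\gtrsim\varepsilon^{-1/\alpha}.\tag{15}$$

**(a)** Suppose all tasks after task $j$ are regular. Apply Lemma 4.3 to those tasks, obtaining $H$, $e$ and $h_0\asymp(1+s_j)^{-1}$. Fix $1\le n\le j$. Give tasks $j-n+1,\dots,j$ the loss $\frac12\|\theta-e\|_H^2$, and give all earlier tasks the loss $\frac12\|\theta\|_H^2$. Start at $\theta_0=0$. Then $\bar f(0)=nh_0/(2K)$.

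Let $\Sigma=\eta_{j-n+1}+\dots+\eta_j$. By (3), $1-u_i(h_0)\le(1+\eta_ih_0/2)^{-1}$. Hence $\theta_j=ye$ with
$$y\ge1-\frac1{1+h_0\Sigma/2}\gtrsim\min\Big\{1,\frac{\Sigma}{1+s_j}\Big\}.$$
The remaining tasks act linearly, so $\|\theta_K\|_H^2\gtrsim y^2(1+s_j)^{-\alpha}$. Inequality (14) now gives
$$\Gamma\gtrsim\frac Kn\min\Big\{1,\frac{\Sigma}{1+s_j}\Big\}^2(1+s_j)^\beta.\tag{16}$$

If some task is irregular, let $j$ be the last one and take $n=1$. Then $\Sigma/(1+s_j)>(1+s_j)^{-\beta/2}$, and (16) gives $\Gamma\gtrsim K$.

Otherwise all tasks are regular. If $S\ge1$, let $j$ be the first index with $s_j\le S/2$, and take $n=j$. Then $\Sigma\ge S/2$, and regularity gives $1+s_j\ge(1+s_{j-1})/2\ge S/4$. So (16) gives $\Gamma\gtrsim(1+S)^\beta$. The same bound holds for $S<1$ because $\Gamma\ge1$. By (15), $\Gamma\gtrsim\varepsilon^{-\xi}$.

**(b) and (c)** We may assume $\varepsilon\le(8\kappa)^{-2}$, since otherwise $\Gamma\ge1$ suffices. Take $d=1$, $H=h=1/\kappa$ and $f_i(\theta)=\frac h2(\theta-c_i)^2$. With fixed parameters,
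$$\theta_i=(1-r)\theta_{i-1}+rc_i,\qquad r=u(h)\in(0,1].$$

Choosing $c_i=0$ and $\theta_0=1$ in (14) gives $(1-r)^{2K}\le4\kappa\varepsilon\le1/2$.

Next choose $\theta_0=0$ and $c_i=r(1-r)^{K-i}$. Then $\theta_K=V$ and $\bar f(0)=hV/(2K)$, where
$$V=\sum_ic_i^2=\frac{r\,\big(1-(1-r)^{2K}\big)}{2-r}\ge\frac r4 .$$
By (14), $\Gamma\ge KV/4\ge Kr/16$.

For (c), either $r>1/2$ and $\Gamma\gtrsim K$, or $e^{-4rK}\le(1-r)^{2K}\le4\kappa\varepsilon$ and $\Gamma\gtrsim\log(1/\varepsilon)$.

For (b), inequality (3) gives $r\gtrsim\min\{1,\eta\}$. If $\eta>1$, then $\Gamma\gtrsim K$. If $\eta\le1$, every task is regular, and (15) gives $\Gamma\gtrsim1+K\eta\gtrsim\varepsilon^{-1-\xi}$. ∎

### C.4 Proof of Theorem 4.5

Take $\lambda=0$ and $T=1$, so both variants reduce to FedAvg. With $\gamma=1$ and $E\ge\kappa/\varepsilon$, inequality (8) gives $\Gamma\le1+4\kappa K$. It remains to achieve the two bounds in terms of $\varepsilon$.

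Translate so that $z=0$, and use one step size $\gamma$ for all tasks. Given the sampled clients, any block of consecutive tasks acts as an affine map $\theta\mapsto P\theta+v$. Its linear part $P$ is a convex combination of products covered by Lemma B.3. Its offset $v$ is the result of starting the block at $0$, so Lemma B.1 gives
$$\mathbb E\|v\|^2\le2\sum_{i\in\text{block}}\eta_if_i(0).\tag{17}$$
By (4), $\bar f(\theta_K)\le2\bar f(0)+\kappa\|\theta_K\|_H^2$, so it suffices to bound $\mathbb E\|\theta_K\|_H^2$. Let $2^J$ be the smallest power of two above $C\varepsilon^{-1/\alpha}$, for a large constant $C=C(\kappa)$.

**Fixed parameters.** Take $\gamma=1/K$ and $E=2^J$, and treat all tasks as one block. Lemma B.3, (17) and $H\preceq I$ give
$$\mathbb E\|\theta_K\|_H^2\lesssim2^{-\alpha J}\|\theta_0\|^2+2^J\bar f(0).$$
For large $C$, this proves (1) with $\Gamma\lesssim\varepsilon^{-1-\xi}$.

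**Scheduled parameters.** Let $c=1-2^{-\beta/2}$. If $cK<2^{\beta J/2}$, then $K\lesssim\varepsilon^{-\xi}$ and the bound $1+4\kappa K$ suffices.

Otherwise split the tasks into blocks $j=0,\dots,J$, counted from the end of the stream. For $j<J$, block $j$ has $n_j=\lfloor cK2^{-\beta(J-j)/2}\rfloor\ge1$ tasks. Block $J$ has the remaining $n_J\ge cK$ tasks. Give each task in block $j$ the effective step $2^j/n_j$, choosing $\gamma\le1$ so that all the $E_i$ are integers.

The training time after block $j$ is $2^j-1$. Let $\Delta_j$ be the sum of $f_i(0)$ over block $j$, so that $\sum_j\Delta_j=K\bar f(0)$. Expand the composition of the blocks' affine maps. Lemma B.3, (17) and Minkowski's inequality give
$$\big(\mathbb E\|\theta_K\|_H^2\big)^{1/2}\lesssim2^{-\alpha J/2}\|\theta_0\|+\sum_{j=0}^J\Big(\frac{2^{\beta j}\Delta_j}{n_j}\Big)^{1/2}.$$
By Cauchy–Schwarz, the square of the last sum is at most
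$$K\bar f(0)\sum_{j=0}^J\frac{2^{\beta j}}{n_j}\lesssim\bar f(0)\sum_{j=0}^J2^{\beta(J+j)/2}\lesssim2^{\beta J}\bar f(0).$$
For large $C$, this proves (1) with $\Gamma\lesssim\varepsilon^{-\beta/\alpha}=\varepsilon^{-\xi}$. ∎
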